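# Least Favorable Target Densities for Minimum Energy Designs

Claude

*Autonomous unpublished manuscript*

A minimum energy design (MED) represents a probability density by $n$ points that maximize the smallest density-weighted distance. The optimal value is known asymptotically for a fixed regular target. We ask how small it can be, at a given $n$, when the target is arbitrary. In one dimension the answer is exactly $1/\{\pi(n-1)\}$ for every $n\ge2$. This value is approached by $n-1$ Cauchy peaks moving apart, and no density attains it when $n\ge3$. In two, three, and four dimensions, the analogous peaks are least favorable up to the factors 0.92, 0.89, and 0.87. When the dimension $p$ and $n$ both grow, a multivariate $t$ density is asymptotically least favorable if $(\log n)/p\to0$, and the uniform density on a ball is if $(\log n)/p\to\infty$. The lower bounds require only measurability of the target.

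KEY WORDS: Cauchy distribution; Horoball packing; Maximin distance; Möbius invariance; Space-filling designs.

## 1. INTRODUCTION

Many experiments call for points that follow a given density and are also well separated. Joseph et al. (2015) met both needs by treating the points as charged particles. For a target $f$ on $\mathbb R^p$, they used the charge function $q=f^{-1/(2p)}$. The maximin form of their criterion, which Joseph et al. (2019) took as the definition of an MED, has the optimal value

$$
\psi_n(f)=\sup_{x_1,\dots,x_n}\ \min_{i\ne j}\frac{d(x_i,x_j)}{q(x_i)q(x_j)},\tag{1}
$$

where $d$ is the Euclidean distance. The $p$th power of each ratio is a proxy for the probability lying between two design points. Thus, $\psi_n(f)$ measures how well a design can avoid spending two runs on the same part of the distribution.

For a fixed positive continuous density on a cube, $n\psi_n(f)^p$ converges to a sphere packing constant that does not depend on $f$ (Borodachov, Hardin, and Saff 2008). In one dimension the limit is 1. However, MEDs are intended for complex surfaces and small budgets, where the target may have about as many peaks as the design has points. The limit gives no guarantee in that situation. We therefore study

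$$
\psi^*_{n,p}=\inf\Big\{\psi_n(f): f:\mathbb R^p\to[0,\infty)\text{ measurable},\ \int f=1\Big\}.
$$

*How much separation is guaranteed for every target, and which targets are the hardest?*

The closest earlier result is the sharp inequality of Chen (2018), motivated by fractional integration. In our notation, it determines $\psi^*_{2,p}$. Chen also treated a multilinear version, involving the volume of a simplex instead of the smallest distance. The unweighted analogue of our question asks for the largest volume of a set having no $n$ points far apart. Doležal et al. (2021) solved it for three points in the plane. We know of no earlier study of $\psi^*_{n,p}$ for $n\ge3$. For $p=1$, the mean value theorem of Siegel (1945) can be made to give the lower bound $3/\{\pi^2(n-1)\}$. Our main result replaces this by the best possible bound, $1/\{\pi(n-1)\}$.

Section 2 gives a geometric interpretation of (1) and the exact solution in one dimension. Section 3 treats higher dimensions, and Section 4 presents two applications. Section 5 lists what remains open. The proofs of the theorems are in the Appendix.

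## 2. LEAST FAVORABLE TARGETS

### 2.1 Geometry of the Criterion

We allow $f$ to be unnormalized, noting that $\psi_n(cf)=c^{1/p}\psi_n(f)$. Call two points *separated* if $d(x,y)>q(x)q(y)$. Let $\alpha(f)$ be the supremum of the sizes of pairwise separated subsets of $\{f>0\}$. Then, for $\delta>0$,

$$
\psi_n(f)\le\delta\iff\alpha(f/\delta^p)\le n-1.\tag{2}
$$

It helps to visualize the design as balls resting on a floor. Let $B(x,h)$ be the closed ball of diameter $h$ in $\mathbb R^p\times[0,\infty)$ that touches the floor at $x$. These are the *horoballs* of the half-space model of hyperbolic space $\mathbb H^{p+1}$. Two of them are disjoint exactly when $d(x,y)^2>hh'$. Define

$$
S_f=\{(x,h):h\ge q(x)^2\},\qquad \mu(dx,dh)=p\,h^{-p-1}\,dx\,dh .
$$

Then $\mu(S_f)=\int f$, and $\alpha(f)$ is the largest number of disjoint balls in $S_f$.

The exponent $1/(2p)$ gives the criterion a large group of symmetries, familiar from the Hardy–Littlewood–Sobolev inequality (Lieb and Loss 2001, ch. 4) and used by Chen (2018). A Möbius transformation $T$ with local scale factor $|T'|$ satisfies

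$$
d(Tx,Ty)^2=|T'(x)|\,|T'(y)|\,d(x,y)^2 .
$$

The transformed density has squared charge $|T'(x)|q(x)^2$ at $Tx$. Hence each ratio in (1) is unchanged, and the map $(x,h)\mapsto(Tx,|T'(x)|h)$ preserves $\mu$. By truncating and rescaling, we also see that $\psi^*_{n,p}$ is unchanged if the targets must be supported in $[0,1]^p$.

### 2.2 Two Difficult Targets

Let $\omega_p$ be the surface area of the unit sphere $\mathbb S^p\subset\mathbb R^{p+1}$, and put

$$
b(x)=(1+\|x\|^2)^{-p},\qquad \beta_p=\int b=\omega_p/2^p,\qquad f_0=b/\beta_p .
$$

Here $f_0$ is a multivariate $t$ density with $p$ degrees of freedom. For $p=1$ it is the Cauchy density, and $\beta_1=\pi$.

First consider $f_0$ itself. If $\xi(x)\in\mathbb S^p$ is the inverse stereographic image of $x$, then

$$
\{f_0(x)f_0(y)\}^{1/(2p)}d(x,y)=\omega_p^{-1/p}\,\|\xi(x)-\xi(y)\|.\tag{3}
$$

The average squared distance among $n$ unit vectors is at most $2n/(n-1)$. Therefore,

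$$
\psi^*_{n,p}\le\psi_n(f_0)\le\omega_p^{-1/p}\sqrt{2n/(n-1)}.\tag{4}
$$

Next consider the function with $n-1$ peaks, $g(x)=\max_{j<n}b(x-z_j)$. Among any $n$ points, two attain this maximum at the same center $z_j$. They are not separated, because $s+t\le\sqrt{1+s^2}\sqrt{1+t^2}$. Thus, $\psi_n(g)\le1$. As the centers move apart, $\int g\to(n-1)\beta_p$, and so

$$
\psi^*_{n,p}\le\{(n-1)\beta_p\}^{-1/p}.\tag{5}
$$

### 2.3 Exact Solution in One Dimension

Our main result says that nothing on the line is harder than the second target.

**Theorem 1.** *For every probability density $f$ on $\mathbb R$ and every $n\ge2$,*

$$
\psi_n(f)\ge\frac1{\pi(n-1)},
$$

*with strict inequality if $n\ge3$. Consequently, $\psi^*_{n,1}=1/\{\pi(n-1)\}$.*

Compared with the limit $n\psi_n(f)\to1$ for a fixed regular target, the worst case thus costs a factor of $\pi$.

The difficulty in the proof is that placing a point at the mode can exclude mass up to 4, whereas the budget is only $\pi$ per point. We show that the excess can always be recovered. If a point separated from the mode lies nearby, we add mass to the remaining problem without increasing $\alpha$. Otherwise, we replace the mode by two points that together exclude mass less than $2\pi$.

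## 3. HIGHER DIMENSIONS

### 3.1 Unbiased Randomized Designs

Call a horoball packing *periodic* if it is invariant under a discrete group of isometries with a fundamental domain of finite volume. Its density is the fraction of that domain covered. Placing such a packing at random produces a design. The averaging idea is due to Siegel (1945); see Bowen and Radin (2003) for random packings of hyperbolic space.

**Theorem 2.** *Suppose $\mathbb H^{p+1}$ has a periodic horoball packing of density $\eta$. For every integrable $f\ge0$ and every $\delta>0$, there is a random finite design $D$ such that $d(x,y)\ge\delta q(x)q(y)$ for all distinct $x,y\in D$, and*

$$
E\,\#(D\cap A)=\frac{\eta}{\beta_p\delta^p}\int_A f\quad\text{for all measurable }A.
$$

*Consequently, for every $n\ge2$,*

$$
\eta^{1/p}\le\{(n-1)\beta_p\}^{1/p}\,\psi^*_{n,p}\le1 .
$$

The size of $D$ is random, but its intensity is exactly proportional to the target. Its construction does not use the normalizing constant. Known periodic packings give the following values.

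| $p$ | $\beta_p$ | $\eta$ | $\eta^{1/p}$ exceeds | Packing |
|---|---|---|---|---|
| 1 | $\pi$ | $3/\pi$ | 0.95 | Ford circles |
| 2 | $\pi$ | 0.853… | 0.92 | Coxeter tiling $[3,3,6]$; see Kozma and Szirmai (2020) |
| 3 | $\pi^2/4$ | 0.716… | 0.89 | Kozma and Szirmai (2015) |
| 4 | $\pi^2/6$ | 0.594… | 0.87 | Kozma and Szirmai (2020) |

Thus, the target with $n-1$ peaks is nearly least favorable for all $n$ when $p\le4$. The first row also shows what Theorem 1 gains over averaging.

### 3.2 Effect of a Large Dimension

The bound (5) is not always sharp. For $n=3$, the bound (4) is smaller whenever $(3/4)^{p/2}<1/2$, that is, for all $p\ge5$. The next result identifies the hardest targets in two high-dimensional regimes.

Let $V_p$ be the volume of the unit ball and $\Delta_p$ the optimal sphere packing density in $\mathbb R^p$. Then $\gamma_p=2^p\Delta_p/V_p$ is the largest number of points per unit volume with mutual distances at least 1.

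**Theorem 3.** *Let $n\ge2$ and $p\ge2$.*

*(i) If $L=\log(4n)/p<1/2$, then*

$$
\sqrt2\,e^{-L}\big(1-\sqrt{2L}\big)^{1/2}\le\omega_p^{1/p}\psi^*_{n,p}\le\sqrt{2n/(n-1)} .
$$

*If $n,p\to\infty$ with $(\log n)/p\to0$, then $\psi^*_{n,p}\sim\psi_n(f_0)\sim\sqrt{p/(\pi e)}$.*

*(ii) Let $f_1$ be the uniform density on a ball. Then*

$$
\Big\{\frac{\gamma_p}{3(p+2)(n-1)}\Big\}^{1/p}\le\psi^*_{n,p}\le\psi_n(f_1)\le\frac{(\gamma_p/n)^{1/p}}{1-2n^{-1/p}},
$$

*where the last inequality requires $n>2^p$. If $p\to\infty$ with $(\log n)/p\to\infty$, then $\psi^*_{n,p}\sim\psi_n(f_1)\sim(\gamma_p/n)^{1/p}$.*

Part (i) covers the sample sizes $10p$ and $20p$ used by Joseph et al. (2015). Part (ii) identifies an asymptotically least favorable target even though $\Delta_p$ is unknown.

## 4. APPLICATIONS

### 4.1 Bounding a Normalizing Constant

In Bayesian problems, $f$ is usually an unnormalized posterior. By scaling,

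$$
\int f\le\{\psi_n(f)/\psi^*_{n,p}\}^p .
$$

In one dimension this reads $\int f\le\pi(n-1)\psi_n(f)$, and the constant cannot be improved. No assumption on smoothness, tails, or the number of modes is needed. The bound does require the global optimum in (1), or an upper bound on it. The value of a greedy design is not enough.

### 4.2 Vectors in a Planar Set

Theorem 1 has a consequence that does not mention densities.

**Corollary 1.** *For $n\ge2$, every measurable set $S\subset\mathbb R^2$ of area greater than $\pi(n-1)$ contains vectors $v_1,\dots,v_n$ with $|\det(v_i,v_j)|>1$ for all $i\ne j$. The constant is best possible.*

To see this, assume by inner regularity that $S$ is compact. Put $f(x)=\max\{a^2:(a,ax)\in S\}$, with $f(x)=0$ if there is no such $a$. The map $(a,x)\mapsto(a,ax)$ has Jacobian $|a|$, so the area of $S$ is at most $\int f$. Theorem 1 gives $n$ separated points, and the determinant of $(a,ax)$ and $(a',a'y)$ has modulus $|aa'||x-y|$. For sharpness, take the union of $n-1$ thin, nearly disjoint ellipses of area $\pi$ centered at the origin.

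The case $n=2$ also follows from the Blaschke–Santaló inequality. For general $n$, averaging over lattices requires area $\pi^2(n-1)/3$.

## 5. CONCLUDING REMARKS

We have found the worst-case value of the MED criterion exactly in one dimension, within 13% in dimensions two to four, and asymptotically in two high-dimensional regimes. The hardest target changes with the dimension and the sample size.

Two questions remain open. We do not know whether (5) is an equality for $p=2,3,4$ and $n\ge3$. We also have not determined the asymptotic value of $\psi^*_{n,p}$ when $\log n$ is proportional to $p$.

## APPENDIX: TWO LEMMAS AND THE PROOFS

### A.1 Two Lemmas

In Sections A.1 and A.2 we take $p=1$, so that $f=q^{-2}$. The first lemma uses the Lipschitz envelope of McShane (1934).

**Lemma A.1.** *Suppose $q\ge1$ and $q\not\equiv\infty$. Let $\tilde q(x)=\inf_y\{q(y)+|x-y|\}$. Then $1\le\tilde q\le q$, the function $\tilde q$ is 1-Lipschitz, and $\alpha(\tilde q^{-2})\le\alpha(q^{-2})$.*

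*Proof.* Only the last claim needs an argument. Let $x_1,\dots,x_k$ be separated for $\tilde q$. Choose $y_i$ nearly attaining the infimum at $x_i$, and put $d_i=|x_i-y_i|$. If the approximation is close enough, then for $i\ne j$,

$$
|x_i-x_j|>\{q(y_i)+d_i\}\{q(y_j)+d_j\}\ge q(y_i)q(y_j)+d_i+d_j .
$$

By the triangle inequality, the $y_i$ are separated for $q$. ∎

The second lemma pairs two level sets of $f$, in the spirit of the trigonometric averaging of Sas (1939). Call $\theta\in(0,\pi/4]$ a *splitting angle* if there are separated points $u,w$ with

$$
\max\{q(u),q(w),|u|,|w|\}\le1/\sin\theta .
$$

Let $\theta^*$ be the supremum of the splitting angles, with $\theta^*=0$ if there are none.

**Lemma A.2.** *Suppose $q$ is continuous and $q\ge q(0)=1$. Put $M=\int\min(f,x^{-2})\,dx$ and $s_*=\sin\theta^*$. Then*

$$
M\le\pi+2\kappa s_*^2,\qquad\text{where }\kappa=1-s_*/3+s_*^2/4 .
$$

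*Proof.* For $0<a<1$, the set $K(a)=\{x:q(x)\le1/a,\ |x|\le1/a\}$ is compact and nonempty. Its diameter $\ell(a)$ is at most $2/a$. Since $K(a)$ is the set where $\min(f,x^{-2})\ge a^2$,

$$
M\le\int_0^12a\,\ell(a)\,da=\int_0^{\pi/4}2\sin t\cos t\,\{\ell(\sin t)+\ell(\cos t)\}\,dt .
$$

Here we substituted $a=\sin t$ below $1/\sqrt2$ and $a=\cos t$ above it. The last integrand is always at most $4(\sin t+\cos t)$.

Compare the left end of each of $K(\sin t)$ and $K(\cos t)$ with the right end of the other. This gives $w\in K(\sin t)$ and $u\in K(\cos t)$ with

$$
|u-w|\ge\{\ell(\sin t)+\ell(\cos t)\}/2 .
$$

If the integrand exceeds 4, then $|u-w|>1/(\sin t\cos t)\ge q(u)q(w)$, so $t$ is a splitting angle. Hence the integrand is at most 4 for $t>\theta^*$, and

$$
M-\pi\le4\int_0^{\theta^*}(\sin t+\cos t-1)\,dt=4\int_0^{s_*}\Big(1-\frac{1-v}{\sqrt{1-v^2}}\Big)dv .
$$

Because $(1-v^2)^{-1/2}\ge1+v^2/2$, the last integrand is at most $v-v^2/2+v^3/2$. Integration gives the claim. ∎

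### A.2 Proof of Theorem 1

By (2) and (5), it suffices to prove the following statement for all integers $m\ge0$:

$$
\alpha(f)\le m\ \Longrightarrow\ \int f\le\pi m,\quad\text{with strict inequality if }m\ge2.\tag{A.1}
$$

We use induction on $m$. If $f\equiv0$, which includes the case $m=0$, there is nothing to prove.

*Normalization.* The function $f$ is bounded. Otherwise, there is a strictly monotone sequence $x_k$ with $q(x_k)\to0$. Each of its terms is separated from all sufficiently late terms, which produces an infinite separated subsequence.

Replacing $f(x)$ by $cf(cx)$ preserves both $\int f$ and $\alpha(f)$, so we may assume $\inf q=1$. By Lemma A.1, we may also assume that $q$ is 1-Lipschitz. Since $\alpha(f)$ is finite, $q(x)\to\infty$ as $|x|\to\infty$. After a translation, therefore, $q(0)=1$.

Let $F=\{x:q(x)<|x|\}$ be the set of points separated from 0, and let $M$ be as in Lemma A.2. If $F$ is empty, then

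$$
\int f=M\le\int\min(1,x^{-2})\,dx=4<2\pi .
$$

If in addition $m=1$, there are no splitting angles, and Lemma A.2 gives $\int f\le\pi$.

We may thus assume that $F$ is nonempty, which forces $m\ge2$. Put $X=\inf\{|x|:x\in F\}\ge1$. By continuity and the Lipschitz property,

$$
q(x)\ge\max(1,|x|)\ \text{ for }|x|\le X,\qquad q(x)\ge2X-|x|\ \text{ for }|x|>X.\tag{A.2}
$$

After a reflection, $X$ lies in the closure of $F$, and then $q(X)=X$.

*Case 1: $M<\pi+2/X$.* Define

$$
\hat q(x)=\inf_{y\in F}\{q(y)+|x-y|\},\qquad \hat f=\hat q^{-2}.
$$

The point 0 can be added to any separated subset of $F$, so $\alpha(f1_F)\le m-1$. Lemma A.1 and the induction hypothesis give $\int\hat f\le\pi(m-1)$.

We have $\hat f\ge f$ on $F$ and $f\le x^{-2}$ off $F$. Hence $(f-x^{-2})_+\le(\hat f-x^{-2})_+$. Moreover, both $\hat q(x)$ and $|x|$ are at most $X+|x-X|$, so

$$
\int\min(\hat f,x^{-2})\,dx\ge\int\frac{dx}{(X+|x-X|)^2}=\frac2X .
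$$

It follows that

$$
\int f=M+\int(f-x^{-2})_+\,dx\le M+\int\hat f-\frac2X<\pi m .
$$

*Case 2: $M\ge\pi+2/X$.* Put $\zeta=1/X$. Lemma A.2 gives

$$
0<\zeta\le\kappa s_*^2\le s_*^2.\tag{A.3}
$$

Take a splitting angle $\theta$ so close to $\theta^*$ that $s=\sin\theta$ satisfies $2s>\zeta$, and let $u,w$ be a corresponding pair. Let $C$ be the set of points that fail to be separated from at least one of $u$ and $w$. Then $\alpha(f1_{\mathbb R\setminus C})\le m-2$. By the induction hypothesis, it is enough to show that $\int_Cf<2\pi$.

Every $x\in C$ satisfies $|x|-1/s\le q(x)/s$, that is, $q(x)\ge s|x|-1$. Together with (A.2), this gives

$$
\int_Cf\le4-\frac2X+2\int_X^\infty\frac{dx}{\max(2X-x,\ sx-1)^2}.
$$

The two linear functions cross at $x=(2X+1)/(1+s)\ge X$, where their value is $\rho=(2Xs-1)/(1+s)>0$. The last integral is therefore $1/\rho-1/X+1/(s\rho)$. Thus,

$$
\int_Cf\le4+R(s,\zeta),\qquad R(s,\zeta)=\frac{2(1+s)^2\zeta}{s(2s-\zeta)}-4\zeta.\tag{A.4}
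$$

It remains to bound $R(s_*,\zeta)$. Define

$$
H(v)=R(v,v^2)=\frac{18}{2-v}-8-2v-4v^2 .
$$

We have $H(0)=1$, and for $0\le v\le1/\sqrt2$,

$$
H'(v)=\frac{18}{(2-v)^2}-2-8v\ge\frac92(1+v)-2-8v=\frac{5-7v}2>0 .
$$

So $H$ is positive and increasing on this interval. The function $R(s_*,\cdot)$ is convex on $[0,2s_*)$ and vanishes at 0. By (A.3),

$$
R(s_*,\zeta)\le\frac{\zeta}{s_*^2}H(s_*)\le\kappa H(s_*).
$$

If $s_*\le0.6$, this is at most $H(0.6)<2.22$. If $0.6\le s_*\le1/\sqrt2$, then $\kappa\le0.89$, because $\kappa$ is convex in $s_*$ and the bound holds at both endpoints. In that case,

$$
\kappa H(s_*)\le0.89\,H(1/\sqrt2)<0.89\times2.51<2.24 .
$$

Since $2\pi-4>2.28$, continuity gives $R(s,\zeta)<2\pi-4$ when $\theta$ is close enough to $\theta^*$. By (A.4), $\int_Cf<2\pi$, which completes the proof of (A.1). ∎

### A.3 Proof of Theorem 2

Let $G$ be the isometry group of $\mathbb H^{p+1}$ and $\Gamma$ the discrete group preserving the packing. Move the packing by an element drawn from the invariant probability measure on $G/\Gamma$. The resulting random packing $\mathcal B$ has a $G$-invariant law and covers any fixed point with probability $\eta$. It has countably many base points, so by rotation invariance, almost surely none of them is at infinity.

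Let $\nu$ be the intensity measure of the pairs $(x,h)$ with $B(x,h)\in\mathcal B$. It is locally finite, because the balls have disjoint interiors. It is also invariant under the maps $(x,h)\mapsto(cx+z,ch)$, $c>0$, which act simply transitively. By uniqueness of Haar measure, $\nu=\lambda\mu$ for some constant $\lambda$.

The point $(0,1)$ is interior to $B(x,h)$ exactly when $h>1+\|x\|^2$. These pairs have $\mu$-measure $\beta_p$, and at most one of them occurs in $\mathcal B$. Hence $\lambda\beta_p=\eta$.

Now put

$$
D=\{x:\ B(x,h)\in\mathcal B\text{ for some }h\ge\delta q(x)^2\}.
$$

Distinct points of $D$ satisfy $d(x,y)^2\ge hh'\ge\delta^2q(x)^2q(y)^2$. Also,

$$
E\,\#(D\cap A)=\lambda\int_A(\delta q^2)^{-p}=\lambda\delta^{-p}\int_Af .
$$

If $\int f=1$ and $\lambda\delta^{-p}>n-1$, some realization has at least $n$ points, so $\psi_n(f)\ge\delta$. This proves the lower bound. The upper bound is (5). ∎

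### A.4 Proof of Theorem 3

*Part (i).* The upper bound is (4). For the lower bound, we combine Turán's theorem with the symmetrization that Chen (2018) used for two points.

Let $f$ be a density with $\delta=\psi_n(f)<\infty$. Call $(x,h)$ and $(y,h')$ *close* if $d(x,y)^2\le\delta^2hh'$. For any density $g$, the restriction of $\mu$ to $S_g$ is a probability measure. Let $\Phi(g)$ be the probability that two independent draws from it are close.

Any $n$ elements of $S_f$ include a close pair. By Turán's theorem, $N$ draws include at least $N^2/\{2(n-1)\}-N/2$ close pairs. Taking expectations and letting $N\to\infty$ gives $\Phi(f)\ge1/(n-1)$.

The functional $\Phi$ has three further properties.

1. It is Möbius invariant, by Section 2.1.
2. It does not decrease under symmetric decreasing rearrangement. This follows from Riesz's rearrangement inequality, applied for each fixed pair $h,h'$.
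3. It is continuous in $L^1$, because $\mu(S_g\,\triangle\,S_{g'})=\|g-g'\|_1$.

We now use the competing symmetries theorem (Carlen and Loss 1990; Lieb and Loss 2001, Theorem 4.6). For $p\ge2$, alternately applying a certain fixed Möbius transformation and symmetric decreasing rearrangement to any density produces a sequence whose square roots converge in $L^2$ to $\sqrt{f_0}$. The densities then converge in $L^1$. Hence $\Phi(f_0)\ge\Phi(f)\ge1/(n-1)$.

A draw from $S_{f_0}$ has $x\sim f_0$ and $h^{-p}=Uf_0(x)$, with $U$ uniform on $[0,1]$. By (3),

$$
P\big(W\le\omega_p^{1/p}\delta\big)\ge\frac1{n-1},\qquad W=(UU')^{1/(2p)}\|\xi-\xi'\|,
$$

where $\xi,\xi'$ are uniform on $\mathbb S^p$ and all four variables are independent.

The spherical cap bound (Ball 1997, Lemma 2.2) gives $P(\xi\cdot\xi'\ge\sqrt{2L})\le e^{-pL}=1/(4n)$. Also, $P\{UU'\le(4n)^{-2}\}\le1/(2n)$. Therefore,

$$
P\Big\{W\le\sqrt2\,e^{-L}\big(1-\sqrt{2L}\big)^{1/2}\Big\}\le\frac3{4n}<\frac1{n-1},
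$$

which proves the lower bound. The asymptotic statement follows from (4) and $\omega_p^{1/p}\sim\sqrt{2\pi e/p}$.

*Part (ii), lower bound.* We use random selection followed by deletion. Periodic packings approach the optimal density, so there is a periodic set $P\subset\mathbb R^p$ with distances greater than 1 whose intensity $\gamma\le\gamma_p$ is arbitrarily close to $\gamma_p$. Define $\Lambda$ by $\Lambda^{p/2}=1+2\gamma V_p$. Put $h_k=\Lambda^{k+U}$ for $k\in\mathbb Z$, with $U$ uniform on $[0,1]$. Given $U$, let the sets $P_k$ be independent, uniformly random translates of $h_kP$.

For an integrable $f\ge0$, select the balls $B(x,h_k)$ with $x\in P_k$ and $(x,h_k)\in S_f$. Their expected number is

$$
E\sum_k\gamma h_k^{-p}\,\big|\{f\ge h_k^{-p}\}\big|=\frac{\gamma\int f}{\log\Lambda^p}.
$$

Balls with the same $k$ are disjoint. Given $U$ and $P_k$, the expected number of larger balls meeting a given ball of diameter $h_k$ is at most

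$$
\sum_{j\ge1}\gamma h_{k+j}^{-p}\,V_p\,(h_kh_{k+j})^{p/2}=\frac{\gamma V_p}{\Lambda^{p/2}-1}=\frac12 .
$$

Delete every selected ball that meets a larger one. The survivors are disjoint, and in expectation at least half survive. Since $\gamma V_p\le2^p$,

$$
\alpha(f)\ge\frac{\gamma\int f}{4\log(1+2^{p+1})}\ge\frac{\gamma\int f}{3(p+2)} .
$$

Let $\gamma\to\gamma_p$ and apply (2).

*Part (ii), upper bound.* By scale invariance, let the ball be centered at 0 with radius $r=V_p^{-1/p}$, so that $f_1=1$ on it. Let $D$ be an $n$-point design in the ball with minimum distance $\delta>0$.

We apply Matérn-type thinning. Take a unit-rate Poisson process of pairs $(z,t)$ in $\mathbb R^p\times(0,\infty)$, and place a translate $z+D$ for each pair. Keep $y\in z+D$ if no pair $(z',t')$ with $t'<t$ has $d(y,z')\le r+\delta$. The kept points are at least $\delta$ apart and form a stationary process with intensity

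$$
n\int_0^\infty e^{-tV_p(r+\delta)^p}\,dt=\frac n{(1+\delta/r)^p}.
$$

This intensity cannot exceed $\gamma_p\delta^{-p}$. Hence $\delta\le(\gamma_p/n)^{1/p}(1+\delta/r)$. Since $(\gamma_p/n)^{1/p}/r\le2n^{-1/p}$, the upper bound follows. The asymptotic statement follows from $\{3(p+2)\}^{1/p}\to1$. ∎
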